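# Packing under Convex Quadratic Constraints with Negative Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klimm, Pfetsch, Raber, and Skutella gave a $\phi$-approximation, $\phi=(\sqrt5-1)/2$, for binary packing under a constraint $x^\top Wx\le c$ with $W$ positive semi-definite and entrywise non-negative. We determine the price of dropping non-negativity. If the feasible sets are still closed under taking subsets, the approximation threshold is exactly $\phi^2\approx0.382$: every smaller ratio is achievable in polynomial time, and every larger one is NP-hard. For small items the threshold is exactly $\sqrt2-1$. For arbitrary positive semi-definite $W$, we ask for a most profitable set all of whose subsets are feasible. Although this property is coNP-complete to verify, we give a deterministic $1/6$-approximation, improve it to $1/5$ for small items, and show that every ratio above $1/4$ is NP-hard.

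## 1 Introduction

We study the binary program

$$\text{maximize } p^\top x\quad\text{subject to}\quad x^\top Wx\le c,\quad x\in\{0,1\}^n, \tag{$P$}$$

where $p\in\mathbb N^n$, $c\in\mathbb Q_{\ge0}$, and $W=(w_{ij})\in\mathbb Q^{n\times n}$ is symmetric and positive semi-definite (psd). For matrices with non-negative entries, Klimm, Pfetsch, Raber, and Skutella [9] obtain the approximation ratio $\phi=(\sqrt5-1)/2$. They justify the psd assumption by noting that $(P)$ would otherwise contain the independent set problem. We ask the corresponding question about their other assumption: *what is lost when $W$ may have negative entries?*

For $S\subseteq[n]$ with characteristic vector $\chi_S$, write $w(S)=\chi_S^\top W\chi_S$ and $p(S)=p^\top\chi_S$. We call $S$ *feasible* if $w(S)\le c$, and *firm* if all its subsets are feasible. An instance is a *packing instance* if every feasible set is firm.

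Some such condition is needed. For $W=aa^\top$, $c=0$, and unit profits, the optimum of $(P)$ is positive exactly if a non-empty set of entries of $a$ sums to zero, which is NP-complete to decide. We therefore consider $(P)$ on packing instances and, for arbitrary psd matrices, the problem

$$\text{maximize } p(S)\quad\text{subject to}\quad w(T)\le c\ \text{ for all }T\subseteq S. \tag{$F$}$$

The two problems coincide on packing instances, and in particular when $W$ is non-negative. In general, even recognizing a firm set is coNP-complete: if $W$ is the Laplacian of a graph, then $[n]$ is firm exactly if no cut has more than $c$ edges.

Negative entries arise whenever items can offset each other.

**Example 1 (Variance budgets).** An insurer selects risks with covariance matrix $W$ subject to a bound on the variance of the total claim. Mild negative correlations give a packing instance. For example, suppose that no feasible set has more than $k$ items and that $w_{ij}\ge-w_{ii}/(2k)$ for all $i\ne j$. Then removing an item from a feasible set never increases $w$.

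**Example 2 (Counterflows).** In a resistive network, request $j$ induces a signed flow $f^j_e$ on each edge $e$. The total loss $\sum_e\beta_e(\sum_jf^j_ex_j)^2$ is a psd form. On a path with all requests pointing the same way, it is the form in the gas pipeline example of [9]. Opposite requests create negative entries. If accepted customers are free not to use their capacity, the operator cannot rely on cancellations and has to solve $(F)$.

### 1.1 Our Results

Item $i$ is *$\delta$-light* if $w_{ii}\le\delta c$, and *$\delta$-heavy* otherwise. In the following table, $\varepsilon>0$ is any constant, and "light" means that all items are $\delta$-light for a sufficiently small constant $\delta$, which may depend on $\varepsilon$.

| Problem | Achievable ratio | NP-hard ratio |
|---|---|---|
| $(P)$, packing instances | $\phi^2-\varepsilon$ | $\phi^2+\varepsilon$ |
| $(P)$, light packing instances | $\sqrt2-1-\varepsilon$ | $\sqrt2-1+\varepsilon$ |
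| $(F)$, all instances | $1/6$ | $1/4+\varepsilon$ |
| $(F)$, light instances | $1/5$ | $1/4+\varepsilon$ |

Thus the ratio $\phi$ of [9] becomes exactly $\phi^2$ on general packing instances. This already happens when all negative entries lie in a single row and the corresponding column.

In Section 3 we give the algorithm for packing instances; see Theorem 1. The inequality $\sum_iw_{ii}x_i\le c$, on which [9] relies, is no longer valid. We replace it by two inequalities that hold for inclusion-wise maximal solutions. In Section 4 we treat $(F)$; see Theorem 2. The main step is a Grothendieck-type inequality for firm sets that loses less than four percent. In Section 5 we prove the hardness results; see Theorems 3 and 4.

We do not determine the exact threshold for $(F)$. All our algorithms are deterministic and polynomial, but the enumeration of heavy items makes the exponents very large.

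### 1.2 Related Work

The closest work is [9], which also proves that the ratio $91/92+\varepsilon$ is NP-hard for non-negative matrices. From it we take the plan of bounding the diagonal in a convex relaxation, scaling the solution, and rounding. Elbassioni and Nguyen [6] give a PTAS for completely positive matrices of constant cp-rank.

Negative entries in matrices of rank two appear in the complex-demand knapsack problem with obtuse phase angles. There, Chau, Elbassioni, and Khonji [4] require no closure under subsets and instead allow the budget to be exceeded. In the norm-budgeted problems of Aleman Espinosa, Ibrahimpur, and Swamy [1], the norm is applied to the vector of selected item sizes, so items do not cancel. We know of no earlier approximation guarantee for general packing instances or for $(F)$.

Firmness is a one-sided bound on the $(\infty,2)$-norm of a column submatrix. Semidefinite programming approximates the square of this norm within $\pi/2$ [14, 12], and Tropp [15] uses the resulting Pietsch factorization for column subset selection. Lemmas 5 and 6 adapt these ideas. The rounding step in Lemma 8 is a one-sided variant of the barrier method of Batson, Spielman, and Srivastava [3], in the item-by-item form of Cohen, Musco, and Pachocki [5]. We use it only as a tool and include its proof.

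Our reductions start from a set system of the kind introduced by Feige [7]. Paccagnan and Gairing [11] use such systems to prove hardness for convex load costs in congestion games.

## 2 Preliminaries

Let $d_i=w_{ii}$ and $d(S)=\sum_{i\in S}d_i$. An item with $d_i>c$ lies in no firm set. An item with $d_i=0$ has a zero row and can always be added. After removing such items and scaling, we assume in Sections 2–4 that $c=1$ and $0<d_i\le1$.

We write $W=U^\top U$, where $U$ is rational with columns $u_1,\dots,u_n$. Such a $U$ is obtained in polynomial time from an $LDL^\top$ decomposition, since binary expansion writes each pivot as a sum of polynomially many rational squares. With $u(S)=\sum_{i\in S}u_i$ we have $w(S)=\|u(S)\|^2$. The entrywise square $W\circ W$ is psd by the Schur product theorem.

For $z\in[0,1]^n$, let $X\sim\operatorname{Ber}(z)$ have independent binary coordinates with means $z_i$. For every vector $o$,

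$$\mathbb E\|o+UX\|^2=\|o+Uz\|^2+\sum_id_iz_i(1-z_i). \tag{1}$$

**Lemma 1.**

(a) *Every firm set $S$ satisfies $w(S)+d(S)\le4$. In particular, it has at most $4/\delta$ items that are $\delta$-heavy.*

(b) *Every firm set $L$ of $\delta$-light items satisfies*
$$\sum_{i\in L}\langle u_i,g\rangle^2\le2\sqrt\delta\,\|g\|^2\ \text{ for all }g,\qquad\sum_{i,j\in L}w_{ij}^2\le8\sqrt\delta.$$

*Proof.* For (a), apply (1) with $o=0$ and $z=\chi_S/2$. Every outcome is feasible, so the expectation is at most $1$.

For (b), split $L$ according to the sign of $\langle u_i,g\rangle$. Both parts are feasible, so $\sum_{i\in L}|\langle u_i,g\rangle|\le2\|g\|$. Each term is at most $\sqrt\delta\|g\|$, which gives the first bound. The second follows by summing the first over $g=u_j$, $j\in L$, and using $d(L)\le4$. ∎

## 3 A Squared Golden Ratio Approximation Algorithm

Fix $\varepsilon\in(0,1)$ with $1/\varepsilon\in\mathbb N$, and set $\tau=10^{-6}\varepsilon^{10}$ and $\delta=\tau^4$. In this section, light and heavy refer to this $\delta$.

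A maximal solution of a packing instance nearly exhausts the budget, unless it contains all light items. Deleting a few of its items at random must not push it over the budget. This gives a much better bound on the diagonal than Lemma 1.

**Lemma 2.** *Let $S$ be a firm set with heavy part $H$ and light part $L$, and let $\sigma=1-w(H)\in[0,1]$. If $S\cup\{j\}$ is infeasible for some light item $j$, then*
$$d(L)\le1+\sigma+6\tau\qquad\text{and}\qquad d(L)+2\langle u(H),u(L)\rangle\le2\sigma+6\tau.$$

*Proof.* Since $\|u_j\|\le\tau^2$, we have $w(S)\ge(1-\tau^2)^2\ge1-2\tau^2$. Let $\lambda=2\langle u(H),u(L)\rangle$. Apply (1) with $o=u(H)$ and $z=(1-\tau)\chi_L$. Every outcome corresponds to a subset of $S$, so
$$
\begin{aligned}
1&\ge w(H)+(1-\tau)\lambda+(1-\tau)^2w(L)+\tau(1-\tau)d(L)\\
&\ge w(S)-\tau\lambda-2\tau w(L)+\tau d(L)-4\tau^2,
\end{aligned}
$$
where we used $d(L)\le4$. Hence $d(L)\le\lambda+2w(L)+6\tau$. Both claims now follow from $\lambda+w(L)=w(S)-w(H)\le\sigma$ and $w(L)\le1$. ∎

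For a feasible set $H$ of heavy items and $\sigma=1-w(H)$, we are led to the program

$$
\begin{aligned}
\text{maximize}\quad&\lfloor p^\top y\rfloor\\
\text{subject to}\quad&y^\top(W+\tau^{-1}W\circ W)\,y\le1+8\tau,\\
&d^\top y\le1+\sigma+6\tau,\\
&d^\top y+2\langle u(H),Uy\rangle\le2\sigma+6\tau,\\
&y\in[0,1]^n,\quad y_i=0\text{ for all heavy }i.
\end{aligned}\tag{$R_1$}
$$

The zero vector is always feasible. In the situation of Lemma 2, so is $\chi_L$, by Lemma 1(b). The term $W\circ W$ will control the variance of the rounding.

**Lemma 3.** *Program $(R_1)$ can be solved exactly in polynomial time.*

*Proof.* As in [9], use binary search over the integer objective value $q$. For each $q$, minimize the quadratic form subject to $p^\top y\ge q$ and the linear constraints. This is a convex quadratic program, which is solvable exactly in polynomial time [10]. ∎

The exchange argument of [9], which leaves only one fractional variable, depends on the signs of the entries. We use concentration instead.

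**Lemma 4.** *Let $H$ be a feasible set of heavy items. Let $z\in[0,1]^n$ be rational and supported on light items, with $z^\top(W\circ W)z\le2\tau$ and*
$$\|u(H)+Uz\|^2+d^\top z\le1-\varepsilon^2/2. \tag{2}$$
*Then one can compute in polynomial time a set $R$ of light items such that $H\cup R$ is feasible and $p(R)\ge(1-\varepsilon)p^\top z$.*

*Proof.* If $p^\top z=0$, take $R=\emptyset$. Otherwise let $X\sim\operatorname{Ber}(z)$, $Y=\|u(H)+UX\|^2$, and $\mu=\mathbb EY$. By (1) and (2), $\mu\le1-\varepsilon^2/2$.

Put $m=u(H)+Uz$, $\xi=X-z$, and $M=\sum_iz_iu_iu_i^\top$. Then $\|M\|_F^2=z^\top(W\circ W)z$ and
$$Y=\|m\|^2+2\sum_i\xi_i\langle m,u_i\rangle+\sum_id_i\xi_i^2+\sum_{i\ne j}w_{ij}\xi_i\xi_j.$$
The $\xi_i$ are independent and centered, and $\mathbb E\xi_i^4\le\mathbb E\xi_i^2\le z_i$. The variances of the three random terms are therefore at most
$$4\|m\|^2\|M\|_F,\qquad\delta\,d^\top z,\qquad2\|M\|_F^2.$$

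Conditioning on $X_i=1$ for a light item $i$ amounts to replacing $z_i$ by $1$. This moves $m$ by at most $\tau^2$ and, by (1), the mean of $Y$ by at most $4\tau^2$. After the replacement we still have $\|m\|\le2$, $d^\top z\le2$, and $\|M\|_F\le3\sqrt\tau$. Thus
$$\mathbb E[(Y-\mu)^2\mid X_i=1]\le3(48\sqrt\tau+2\tau^4+18\tau)+16\tau^4\le220\sqrt\tau\le\varepsilon^5/4.$$
It follows that
$$Z(X)=p^\top X\cdot\bigl(1-4(Y-\mu)^2/\varepsilon^4\bigr)$$
has expectation at least $(1-\varepsilon)p^\top z>0$.

Since $Z$ is a polynomial of degree at most five, the method of conditional expectations finds in polynomial time an outcome $x=\chi_R$ with $Z(x)\ge\mathbb EZ$. As $Z(x)>0$, we have $w(H\cup R)<\mu+\varepsilon^2/2\le1$. Moreover, $p(R)\ge Z(x)$. ∎

The algorithm guesses the heavy part of an optimal solution. It then tries both keeping and discarding that part.

> **Algorithm 1** (Squared golden ratio algorithm)
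>
> 1. For each feasible set $H$ of at most $4/\delta$ heavy items:
>    - Record $H$. Also record the union of $H$ with all light items, if it is feasible.
>    - Compute an optimal solution $y$ of $(R_1)$.
>    - For each $H'\in\{\emptyset,H\}$ and $\alpha\in\{\varepsilon,2\varepsilon,\dots,1\}$ such that $H'$ and $z=\alpha y$ satisfy (2), record the set $H'\cup R$ from Lemma 4.
> 2. Return the most profitable recorded set.

The output is always feasible, so there is no need to test whether the input is a packing instance.

**Theorem 1.** *On packing instances, Algorithm 1 is a $(\phi^2-3\varepsilon)$-approximation for $(P)$. If all items are $\delta$-light, it is a $(\sqrt2-1-3\varepsilon)$-approximation.*

*Proof.* Let $S$ be an inclusion-wise maximal optimal solution, with heavy part $H$ and light part $L$. Since $S$ is firm, $H$ is enumerated by Lemma 1(a). If $L$ contains all light items, then $S$ is recorded. Otherwise Lemma 2 applies, and the solution $y$ computed for $H$ satisfies $p^\top y\ge p(L)$. The first constraint of $(R_1)$ gives $\|Uy\|^2\le1+8\tau$ and $y^\top(W\circ W)y\le2\tau$.

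Let $b=\sqrt2-1$ and define
$$\alpha_1=b\sqrt\sigma,\qquad\alpha_0=\phi(1-\alpha_1).$$
Since $b^2+2b=1$ and $\sigma\le1$,
$$\alpha_1^2+2\sigma\alpha_1\le\sigma. \tag{3}$$
Using $\phi^2+\phi=1$, $\sigma=\alpha_1^2/b^2$, $\alpha_1(1-\alpha_1)\le1/4$, and $\phi<4b^2$, we also get
$$\alpha_0^2+(1+\sigma)\alpha_0\le1-\alpha_1+\phi\sigma(1-\alpha_1)\le1-\alpha_1+\frac{\phi}{4b^2}\,\alpha_1\le1. \tag{4}$$

Let $H_0=\emptyset$ and $H_1=H$. We claim that for each $t\in\{0,1\}$, some recorded set has profit at least
$$p(H_t)+(\alpha_t-3\varepsilon)\,p(L). \tag{5}$$
If $\alpha_t<2\varepsilon$, then $H_t$ is such a set. Otherwise let $\alpha$ be the multiple of $\varepsilon$ in $(\alpha_t-2\varepsilon,\alpha_t-\varepsilon]$, so that $\alpha^2\le\alpha_t^2-\varepsilon^2$. By the constraints of $(R_1)$, the left-hand side of (2) for $H_t$ and $z=\alpha y$ is at most
$$
\begin{cases}
\alpha^2+(1+\sigma)\alpha+14\tau&\text{if }t=0,\\
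1-\sigma+\alpha^2+2\sigma\alpha+14\tau&\text{if }t=1.
\end{cases}
$$
By (4) and (3), respectively, this is at most $1-\varepsilon^2+14\tau\le1-\varepsilon^2/2$. Lemma 4 now gives (5).

Finally, average the bounds (5) with weight $\phi$ for $t=0$ and weight $\phi^2$ for $t=1$. Since $\phi\alpha_0+\phi^2\alpha_1=\phi^2$, the output has profit at least
$$\phi^2p(H)+(\phi^2-3\varepsilon)\,p(L)\ge(\phi^2-3\varepsilon)\,p(S).$$
If all items are light, then $H=\emptyset$ and $\alpha_1=\sqrt2-1$, and the second claim is (5) for $t=1$. ∎

## 4 Firm Solutions for Arbitrary Matrices

We turn to $(F)$. A maximal firm set may now have weight zero, so Lemma 2 does not apply. In addition, the rounding has to control all subsets of its output at once. In this section we set
$$\tau=10^{-4},\qquad\delta=\tau^6,\qquad\Gamma=4.155>4+\pi^2/64.$$

By Lemma 1(a), the maximum of $w(T)+d(T)$ over the subsets $T$ of a firm set is at most $4$. We show that the semidefinite relaxation of this maximum is hardly larger. Here $W_S$ denotes the principal submatrix indexed by $S$, and $\langle\cdot,\cdot\rangle$ the trace inner product.

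**Lemma 5.** *Let $S$ be firm, let $m\in[0,1]^S$, and let $C$ be a psd matrix indexed by $S$ with $C_{ii}=m_i(1-m_i)$. Then*
$$m^\top W_Sm+\langle W_S,C\rangle+\sum_{i\in S}d_im_i\le4+\frac{\pi^2}{64}.$$

*Proof.* We bound the first two terms using two different random subsets of $S$. Let $\theta=1-\pi/8$.

First, select each $i\in S$ independently with probability $m_i/(1+\theta)$. By (1) and firmness,
$$m^\top W_Sm+\sum_id_im_i(1+\theta-m_i)\le(1+\theta)^2. \tag{6}$$

Second, let $Y=4C$, so that $Y_{ii}\le1$. Take a centered Gaussian vector whose covariance is $Y$ with all diagonal entries raised to $1$, and let $x\in\{\pm1\}^S$ be its sign vector. For $T=\{i:x_i=1\}$ we have
$$x^\top W_Sx=\|u(T)-u(S\setminus T)\|^2\le4.$$
By the arcsine formula for Gaussian signs,
$$\mathbb E\,xx^\top=\frac2\pi\bigl(\arcsin[Y]+\operatorname{diag}(\arccos Y_{ii})\bigr),$$
where $\arcsin[Y]$ is taken entrywise. As in [12], the power series of $\arcsin$ and the Schur product theorem give $\arcsin[Y]\succeq Y$. Therefore
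$$\langle W_S,C\rangle+\sum_id_ih(m_i)\le\frac\pi2,\qquad\text{where }h(s)=\tfrac14\arccos\bigl(4s(1-s)\bigr). \tag{7}$$

We claim that $h(s)\ge s(s-\theta)$ on $[0,1]$. For $s\le\theta$ this holds because $h\ge0$. For $s>\theta>1/2$, note that $h(1)=\pi/8$ and that
$$h'(s)=\bigl(1+4s(1-s)\bigr)^{-1/2}\le1\quad\text{on }(1/2,1].$$
Hence $h(s)\ge\pi/8-(1-s)=s-\theta\ge s(s-\theta)$.

The claim says that $m_i(1+\theta-m_i)+h(m_i)\ge m_i$. Adding (6) and (7) thus bounds the expression in the lemma by $(2-\pi/8)^2+\pi/2=4+\pi^2/64$. ∎

Duality turns this bound into an inequality with one term for each item. For $\eta>0$ and a vector $g$, define
$$q_i(\eta,g)=\frac{(2\langle u_i,g\rangle+d_i+\eta)^2}{4\eta}.$$

**Lemma 6.** *For every firm set $L$ of light items, there are numbers $\eta_i\in[d_i,\tau^2]$, $i\in L$, such that*
$$\sum_{i\in L}q_i(\eta_i,g)\le(1+4\tau)(\|g\|^2+\Gamma)\quad\text{for all }g.$$

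*Proof.* Consider the semidefinite program that maximizes $\langle W_L,X\rangle+\sum_id_im_i$ subject to
$$\begin{pmatrix}1&m^\top\\m&X\end{pmatrix}\succeq0,\qquad X_{ii}=m_i\ \text{ for }i\in L.$$
By Lemma 5 with $C=X-mm^\top$, its value is at most $\Gamma$. It is strictly feasible, as witnessed by $m_i=1/2$ and $C=I/4$. Hence the dual optimum is attained, and there are $\eta_i\in\mathbb R$ with
$$f^\top W_Lf+\sum_id_if_i+\sum_i\eta_if_i(1-f_i)\le\Gamma\quad\text{for all }f\in\mathbb R^L.$$
The coefficient of $f_i^2$ cannot be positive, so $\eta_i\ge d_i>0$. Insert $f^\top W_Lf\ge2\sum_if_i\langle u_i,g\rangle-\|g\|^2$ and maximize over each $f_i$. This gives
$$\sum_{i\in L}q_i(\eta_i,g)\le\|g\|^2+\Gamma.$$

Now replace each $\eta_i$ by $\min\{\eta_i,\tau^2\}$. With $s_i=2\langle u_i,g\rangle+d_i$ we have
$$q_i(\eta,g)=\frac{s_i^2}{4\eta}+\frac{s_i}2+\frac\eta4. \tag{8}$$
The replacement therefore increases the $i$-th term by at most $s_i^2/(4\tau^2)\le(2\langle u_i,g\rangle^2+d_i^2/2)/\tau^2$. By Lemma 1, the total increase is at most
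$$\frac{4\sqrt\delta\,\|g\|^2+2\delta}{\tau^2}=4\tau\|g\|^2+2\tau^4\le4\tau(\|g\|^2+\Gamma).\qquad∎$$

We obtain the following relaxation of $(F)$ on the light items, over which the index $i$ ranges:

$$
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_ip_iy_i\\
\text{subject to}\quad&\textstyle\sum_iy_iq_i(\eta_i,g)\le(1+4\tau)(\|g\|^2+\Gamma)\quad\text{for all }g,\\
&y_i\in[0,1],\quad\eta_i\in[d_i,\tau^2].
\end{aligned}\tag{$R_2$}
$$

**Lemma 7.** *One can compute in polynomial time a rational feasible solution of $(R_2)$ whose value is at least $(1-\tau)p(L)$ for every firm set $L$ of light items.*

*Proof.* Substitute $\nu_i=y_i\eta_i$, with the constraints $d_iy_i\le\nu_i\le\tau^2y_i$. Introduce variables $a_i\in[0,1/d_i]$ with $a_i\nu_i\ge y_i^2$, which is a $2\times2$ semidefinite constraint. By (8), we may replace $y_iq_i(\eta_i,g)$ by $(a_is_i^2+2y_is_i+\nu_i)/4$. The main constraint then requires a quadratic polynomial in $g$ to be non-negative, and its coefficients are affine in $(y,\nu,a)$. This is a linear matrix inequality.

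The feasible region is bounded. For a suitable $t>0$ of polynomial encoding length, it contains a ball of radius $2^{-\mathrm{poly}}$ around the point $y_i=t$, $\nu_i=t\tau^2/2$, $a_i=4t/\tau^2$. The ellipsoid method [8] thus finds a feasible point within additive error $\tau$ of the optimum. By Lemma 6 and the integrality of $p(L)$, this suffices. We set $\eta_i=\nu_i/y_i$, or $\eta_i=d_i$ if $y_i=0$. ∎

To round, we use a barrier argument in the style of [3, 5].

**Lemma 8.** *Given a rational matrix $G_0\succ0$, rational matrices $v_iv_i^\top$, and rational numbers $\rho_i\in[0,1]$, one can compute in polynomial time a set $S$ with*
$$\sum_{i\in S}v_iv_i^\top\preceq G_0+\sum_i\rho_iv_iv_i^\top\qquad\text{and}\qquad p(S)\ge\sum_ip_i\rho_i\bigl(1-v_i^\top G_0^{-1}v_i\bigr).$$

*Proof.* Start with $S=\emptyset$ and process the items in order. Before item $i$ is processed, let
$$G=G_0+\sum_{j<i}\rho_jv_jv_j^\top-\sum_{j\in S}v_jv_j^\top,\qquad\Psi=p(S)+\sum_{j\ge i}p_j\rho_j\bigl(1-v_j^\top G^{-1}v_j\bigr).$$
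It suffices to keep $G\succ0$ and never decrease $\Psi$. Write $v=v_i$, $\rho=\rho_i$, and $\ell=v^\top G^{-1}v$.

If $\ell\ge1$, reject $i$. This removes a non-positive term from $\Psi$ and can only decrease $G^{-1}$.

If $\ell<1$, both choices keep $G$ positive definite. Let $K=G^{-1}vv^\top G^{-1}$. By the Sherman–Morrison formula, accepting and rejecting $i$ change $G^{-1}$ by
$$\frac{1-\rho}{1-(1-\rho)\ell}\,K\qquad\text{and}\qquad-\frac{\rho}{1+\rho\ell}\,K,$$
respectively. Suppose we accept with probability $\kappa=\rho(1-(1-\rho)\ell)$, so that $1-\kappa=(1-\rho)(1+\rho\ell)$. Then the expected change of $G^{-1}$ is zero. The expected change of $\Psi$ is therefore $p_i(\kappa-\rho(1-\ell))\ge0$. Hence one of the two choices does not decrease $\Psi$, and we take it. ∎

> **Algorithm 2** (Firm packing)
>
> 1. Compute a most profitable firm set of heavy items by enumerating all sets of at most $4/\delta$ heavy items and their subsets.
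> 2. Compute $(y,\eta)$ as in Lemma 7.
> 3. Let $\alpha=0.2001$ and $\mu_i=d_i+\eta_i$. Compute a set $S$ of light items by Lemma 8 with
> $$G_0=\begin{pmatrix}I&0\\0&\tau\end{pmatrix},\qquad v_i=\frac1{\sqrt{\mu_i}}\begin{pmatrix}u_i\\\mu_i/2\end{pmatrix},\qquad\rho_i=\frac{\alpha y_i\mu_i}{\eta_i}.$$
> 4. Return the better of the sets from steps 1 and 3.

**Theorem 2.** *Algorithm 2 is a $1/6$-approximation for $(F)$. If all items are $\delta$-light, it is a $1/5$-approximation.*

*Proof.* Since $\mu_i\le2\eta_i$, we have $\rho_i\le2\alpha\le1$, so Lemma 8 applies.

We first show that $S$ is firm. For a vector $g$, let $\hat g=(g,1)$. Then
$$\langle v_i,\hat g\rangle^2=\frac{(\langle u_i,g\rangle+\mu_i/2)^2}{\mu_i}\ge\max\{2\langle u_i,g\rangle,0\},\qquad\rho_i\langle v_i,\hat g\rangle^2=\alpha y_iq_i(\eta_i,g).$$
Let $T\subseteq S$ and $\beta=0.2002\ge\alpha(1+4\tau)$. Lemma 8 and the constraint of $(R_2)$ give
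$$2\langle u(T),g\rangle\le\sum_{i\in S}\langle v_i,\hat g\rangle^2\le\|g\|^2+\tau+\beta(\|g\|^2+\Gamma).$$
Choosing $g=u(T)/(1+\beta)$ yields
$$w(T)\le(1+\beta)(\beta\Gamma+\tau)=1.2002\cdot0.831931<1.$$

Next we bound the profit. Since $\mu_i\le2\eta_i$ and $\eta_i\le\tau^2$,
$$\rho_i\bigl(1-v_i^\top G_0^{-1}v_i\bigr)=\rho_i\Bigl(\frac{\eta_i}{\mu_i}-\frac{\mu_i}{4\tau}\Bigr)=\alpha y_i\Bigl(1-\frac{\mu_i^2}{4\tau\eta_i}\Bigr)\ge\alpha(1-\tau)y_i.$$
Let $H$ and $L$ be the heavy and light parts of an optimal solution of $(F)$. Both are firm. By Lemmas 7 and 8,
$$p(S)\ge\alpha(1-\tau)^2p(L)\ge p(L)/5,$$
which proves the second claim. By Lemma 1(a), step 1 obtains profit at least $p(H)$. The output therefore has profit at least $\frac16p(H)+\frac56\cdot\frac15p(L)=\frac16p(H\cup L)$. ∎

## 5 Approximation Hardness

An instance of *Label Cover* consists of a simple biregular bipartite graph $(A,B,E)$, alphabets $\Sigma_A$ and $\Sigma_B$, and maps $\pi_{ab}\colon\Sigma_A\to\Sigma_B$ for $ab\in E$. A labeling of the vertices *satisfies* $ab$ if $\pi_{ab}$ maps the label of $a$ to the label of $b$.

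We use the following consequence of the PCP theorem [2] and parallel repetition [13]; see [7] for regularity. For every $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\zeta$-fraction of the edges.

All three reductions use one set system. Given events $\Omega_1,\dots,\Omega_n$ in a finite set $\Omega$ with the uniform distribution, let $N_S$ denote the number of events $\Omega_i$, $i\in S$, that occur.

**Lemma 9.** *Fix $\gamma>0$. Given an integer $k\ge1/\gamma$ and events of probability $1/k$ each, it is NP-hard to distinguish the following cases.*

- **Yes:** *Some $k$ of the events partition $\Omega$.*
- **No:** *Every set $S$ with $|S|\le k$ satisfies $\operatorname{Var}N_S\ge|S|/k-\gamma$.*

*Proof.* Take a Label Cover instance with $\zeta=(2\gamma/5)^2$, and let $k=|A|$. By taking disjoint copies, we may assume $k\ge1/\gamma$. Let $A_b$ be the set of neighbors of $b\in B$. Let $\Omega$ consist of all pairs $(b,f)$ with $b\in B$ and $f\colon\Sigma_B\to A_b$. This set has polynomial size. For $(a,s)\in A\times\Sigma_A$, define
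$$\Omega_{(a,s)}=\{(b,f):a\in A_b,\ f(\pi_{ab}(s))=a\}.$$
By biregularity, each of these events has probability $1/k$.

Suppose that labels $s_a$ and $t_b$ satisfy all edges. Then $(b,f)$ lies in $\Omega_{(a,s_a)}$ exactly for $a=f(t_b)$, so these $k$ events partition $\Omega$.

Now suppose that no labeling satisfies more than a $\zeta$-fraction of the edges, and let $\alpha=|S|/k\le1$. For $a\in A_b$ and $t\in\Sigma_B$, let $n_{bt}(a)$ be the number of labels $s$ with $(a,s)\in S$ and $\pi_{ab}(s)=t$. Conditioned on $b$,
$$N_S=\sum_tn_{bt}(f(t))$$
is a sum of independent random variables. Let $\alpha_b=\mathbb E[N_S\mid b]$. Let $r_b$ be the largest probability that one of the summands is non-zero, attained at $t=t_b$.

Each summand $Z$ is a non-negative integer, and $(\mathbb EZ)^2\le r_b\,\mathbb EZ^2$ by Cauchy–Schwarz. Hence $\operatorname{Var}Z\ge(1-r_b)\mathbb EZ^2\ge(1-r_b)\mathbb EZ$. By the law of total variance,
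$$\operatorname{Var}N_S\ge\mathbb E_b\bigl[(1-r_b)\alpha_b+(\alpha_b-\alpha)^2\bigr]\ge\alpha-\tfrac54\,\mathbb E_br_b,$$
where the last step uses $\alpha_br_b\le\alpha r_b+(\alpha_b-\alpha)^2+r_b^2/4$.

It remains to show that $\mathbb E_br_b\le2\sqrt\zeta$. Call $\{s:(a,s)\in S\}$ the list of $a$. Then $\mathbb E_br_b$ is the fraction of edges $ab$ for which the list of $a$ contains a preimage of $t_b$. Lists have average size $\alpha\le1$, so at most a $\sqrt\zeta$-fraction of the edges meet a list longer than $1/\sqrt\zeta$. Label each $b$ by $t_b$, and each $a$ with a non-empty list by a random element of that list. The expected fraction of satisfied edges is at least $\sqrt\zeta\,(\mathbb E_br_b-\sqrt\zeta)$. Since it is at most $\zeta$, the bound follows. ∎

**Theorem 3.** *Let $\varepsilon,\delta>0$. On packing instances, it is NP-hard to approximate $(P)$*

(a) *with ratio $\phi^2+\varepsilon$, even if all negative entries of $W$ lie in one row and the corresponding column;*

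(b) *with ratio $\sqrt2-1+\varepsilon$, even if all items are $\delta$-light and have unit profit.*

*Proof.* Take an instance from Lemma 9 with $\gamma$ sufficiently small. Each event becomes an item of profit $1$. For $S\subseteq[n]$, write $\alpha=|S|/k=\mathbb EN_S$. For $x\in\mathbb R^n$, write $N_x=\sum_ix_i\mathbf 1_{\Omega_i}$.

(a) Add an item $0$ of profit $\lceil\phi k\rceil$. Let $c=1$, and let $W$ be the matrix of the psd form
$$\mathbb E\bigl[(N_x-x_0/2)^2\bigr]+\tfrac34x_0^2.$$
Its only negative entries are $w_{0i}=w_{i0}=-1/(2k)$. For $S\subseteq[n]$,
$$w(S)=\mathbb EN_S^2,\qquad w(S\cup\{0\})=1+\mathbb E[N_S(N_S-1)].$$
Thus $w$ is monotone on the subsets of $[n]$. The set $S\cup\{0\}$ is feasible exactly if the events in $S$ are pairwise disjoint, and in that case $w(S)=\alpha\le1$. So this is a packing instance.

In the Yes case, item $0$ together with the partition has profit at least $(1+\phi)k$.

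In the No case, a feasible set $S\subseteq[n]$ has $\alpha^2\le w(S)\le1$. Lemma 9 then gives $\alpha^2+\alpha-\gamma\le1$, and so $\alpha\le\phi+\gamma$. If $S\cup\{0\}$ is feasible, then $N_S$ is binary. Thus $\alpha-\alpha^2=\operatorname{Var}N_S\ge\alpha-\gamma$, and $\alpha\le\sqrt\gamma$. In both cases the profit is at most $(\phi+\gamma+\sqrt\gamma)k$. As $\gamma\to0$, the ratio of the two bounds tends to $\phi/(1+\phi)=\phi^2$.

(b) Let $c=1/2$, and let $W$ be the matrix of the psd form $\operatorname{Var}N_x+\frac12(\mathbb EN_x)^2$. Then
$$w_{ij}=\mathbb P[\Omega_i\cap\Omega_j]-\frac1{2k^2},$$
and all items are $2\gamma$-light. A feasible set $S$ has $\alpha^2/2\le c$, so $|S|\le k$. Removing an item from it decreases $w$ by at least
$$\frac1k-\frac{2|S|-1}{2k^2}>0.$$
So this is a packing instance.

In the Yes case, the partition has weight $1/2$ and profit $k$. In the No case, a feasible set satisfies $\alpha-\gamma+\alpha^2/2\le1/2$, and hence $\alpha\le\sqrt2-1+\gamma$. ∎

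Theorems 1 and 3 determine both thresholds for packing instances. For $(F)$, the mean term in the last reduction can be removed altogether.

**Theorem 4.** *For all $\varepsilon,\delta>0$, it is NP-hard to approximate $(F)$ with ratio $1/4+\varepsilon$, even if all items are $\delta$-light and have unit profit.*

*Proof.* In the notation of the previous proof, let $x^\top Wx=\operatorname{Var}N_x$ and $c=1/4$, with $\gamma<\min\{\varepsilon,\delta/4,3/4\}$. All items are $4\gamma$-light.

In the Yes case, every subset of the partition has weight $\alpha(1-\alpha)\le1/4$. The partition is therefore a firm set of profit $k$.

In the No case, every feasible set with at most $k$ items has $\alpha\le1/4+\gamma<1$. A firm set with more than $k$ items would contain a feasible set with exactly $k$ items, which is impossible. Hence every firm set has profit at most $(1/4+\gamma)k$. ∎
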